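# NON MONOTONE ALGORITHMS FOR UNCONSTRAINED MINIMIZATION: CONVERGENCE FROM THE SMALLEST REFERENCE VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of García-Palomares' theorem that his non monotone MultiLine Search has a stationary accumulation point. The assumptions are his: a strictly differentiable function bounded below, bounded iterates, steps that contract after a failure and vanish only if the gradient does, and upper bounds on the function values that decrease sufficiently. The proof uses no lemmas and no geometric condition on the search directions.

**keywords:** Non Monotone, MultiLine Search, Global Convergence.

## 1. Introduction

We consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$, and seek a point $\bar x$ with $\nabla f(\bar x)=0$. A monotone algorithm compares the value at a trial point with the current value $f(x_i)$. Grippo, Lampariello and Lucidi [6] allowed a comparison with the largest of several recent values. García-Palomares [3] allows a general *reference value* $\varphi_i\ge f(x_i)$, and accepts a trial point $z$ at distance $\|d_i\|$ from $x_i$ when

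$$f(z)\le\varphi_i-\phi(\|d_i\|), \tag{1}$$

where $\phi\ge0$ and $\phi(t)/t\to0$ as $t\downarrow0$. His MultiLine Search (MLS) tries several such points. The iteration is *successful* if one is accepted, and *blocked* otherwise.

The main result of that paper [3, Theorem 6] says that, under the assumptions recalled in Section 2, a subsequence of the iterates converges to a stationary point. The proof outlined there draws on three results:

- an analysis of points that stay blocked [3, Lemma 1];
- a proof that all the steps tend to zero [3, Lemma 2];
- a theorem on limits of positive spanning sets, quoted from two other papers [3, Theorem 5].

Later analyses treat related settings. García-Palomares [4] extends the theory to nonsmooth functions and mixed variables; we have not compared our argument with the proofs in that report. Grapiglia and Sachs [5] give a short analysis of Armijo searches when the gradient is Lipschitz and $\varphi_i-f(x_i)\to0$. Ding, Tran and Vicente [2] construct merit functions for direct search with the maximum rule, also for a Lipschitz gradient. These last two papers obtain complexity bounds, which we do not. Their extra hypotheses are not available in [3].

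This note replaces the three auxiliary results with one observation: *the decrease required of a reference value cannot exceed its height above the infimum of the reference values.* It is therefore enough to follow the smallest reference value seen so far. The proof has no summation, Taylor expansion, merit function or limit of directions. Three hypotheses of [3] also become unnecessary, provided vanishing steps imply vanishing gradients along every subsequence. They are the angle condition, the bound on the delay between decreases, and the bound on step expansion.

The closest earlier argument is [3, Lemma 2]. From it we keep the treatment of finitely many successes and the estimate of step growth by a power of the expansion factor. Obtaining small steps from a lower bound on $f$ is standard in direct search [7, Section 3]. Following an index where a minimum is attained mirrors the use of a maximizing index in [6].

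Section 2 proves the theorem, and then the superlinear rate of [3] for twice continuously differentiable functions. Section 3 relates our formulation to the pseudocode of [3].

Norms are Euclidean, and $g_i=\nabla f(x_i)$. The letters $I,J,K$ denote sets of iteration indices, and $J$ is always the set of successful iterations.

## 2. Non monotone algorithms

Table 1 gives the algorithm, with the stopping test removed so that the sequence is infinite. The MLS of [3, Section 2.1] is the case $\tau_i=\|d_i\|$, with $\mu=0.2$ and $\gamma=500\sqrt n$ in its implementation. As prescribed in that section, the step contracts after a blocked iteration (see Remark 6). A single line search is the case $D_i=\{d_i/\|d_i\|\}$.

*Table 1.* **Non monotone algorithm with multiple directions**

> **Input:** $0<\mu<1\le\gamma$, $x_1\in\mathbb R^n$, $\tau_1>0$.
>
> **For** $i=1,2,\dots$
>
> 1. Choose $\varphi_i$, a vector $d_i$ with $0<\|d_i\|\le\tau_i$, and a finite set $D_i$ of unit vectors containing $d_i/\|d_i\|$.
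> 2. Test (1) at the points $z=x_i+\|d_i\|u$, $u\in D_i$, starting with $x_i+d_i$.
> 3. If some point passes, let $x_{i+1}$ be the first one and choose $0<\tau_{i+1}\le\gamma\|d_i\|$.
> 4. Otherwise let $x_{i+1}=x_i$ and choose $0<\tau_{i+1}\le\mu\tau_i$.

We keep the numbering of the assumptions in [3].

**A1:** $f$ is bounded below, and the iterates lie in a compact set.

**A2:** $f$ is Fréchet differentiable.

**A4** (on an infinite index set $I$)**:** If $d_i\to0$ along $I$, then $g_i\to0$ along $I$.

**A5:** The reference values have the following properties.

- **(a)** $f(x_i)\le\varphi_i$ for all $i$.
- **(b)** Each $i\in J$ has a successor $s(i)\in J$, with $s(i)>i$ and
$$\varphi_{s(i)}\le\varphi_i-\Phi(\|d_i\|).$$
Here $\Phi\ge0$, and along any infinite index set $\Phi(\|d_i\|)\to0$ implies $d_i\to0$.
- **(c)** For a fixed $q$, at most $q$ successful iterations lie strictly between $i$ and $s(i)$.

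We require (b) and (c) only when $J$ is infinite. The sequence $\{\varphi_i\}$ need not be monotone. The remaining assumptions of [3], **A3** and **A6**, are angle conditions, which we use only in Section 2.1.

Recall that $f$ is *strictly differentiable* if, for each $x$ and $\epsilon>0$, the function $y\mapsto f(y)-\nabla f(x)^Ty$ is $\epsilon$-Lipschitz near $x$. Then $\|\nabla f(y)-\nabla f(x)\|\le\epsilon$ for $y$ near $x$, so $\nabla f$ is continuous.

In [3] the set $I$ of **A4** is not quantified. Part 1 below proves [3, Theorem 6] when **A4** is read as holding on every infinite set. Part 2 proves it when **A4** is read as holding on one given set.

**THEOREM 1 (CONVERGENCE)** *Let $f$ be strictly differentiable, and let the algorithm of Table 1 satisfy **A1**, **A2** and **A5**(a,b).*

1. *If **A4** holds on every infinite index set, then a subsequence of $\{x_i\}$ converges to a point $\bar x$ with $\nabla f(\bar x)=0$.*
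2. *If **A5**(c) holds, then $d_i\to0$. In this case, for any infinite $I$ on which **A4** holds, $\{x_i\}_{i\in I}$ has accumulation points and all of them are stationary.*

**Proof:** By **A4**, compactness and continuity of $\nabla f$, it suffices to show that $d_i\to0$ along a subsequence in part 1, and along the whole sequence in part 2. If $J$ is finite, then eventually $\tau_{i+1}\le\mu\tau_i$, and both claims follow.

Let $J$ be infinite. By **A1** and **A5**(a), $\varphi_*=\inf_{i\in J}\varphi_i$ is finite. By **A5**(b),

$$0\le\Phi(\|d_i\|)\le\varphi_i-\varphi_{s(i)}\le\varphi_i-\varphi_*\qquad(i\in J). \tag{2}$$

For $k\ge\min J$, let $i_k$ be the last index that minimizes $\varphi_i$ over $J\cap[1,k]$. Then $\varphi_{i_k}\to\varphi_*$. The successor of $i_k$ comes later and has no larger reference value, so

$$i_k\le k<s(i_k). \tag{3}$$

In particular a fixed $i$ equals $i_k$ for only finitely many $k$, so $i_k\to\infty$. Now (2) gives $\Phi(\|d_{i_k}\|)\to0$, and hence $d_{i_k}\to0$. This proves part 1.

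By (3) and **A5**(c), at most $q$ successes lie strictly between the successful iteration $i_k$ and iteration $k$. Steps 3 and 4 of Table 1 therefore give $\|d_k\|\le\gamma^{q+1}\|d_{i_k}\|\to0$. This proves part 2. ■

The proof of the main theorem is now complete, and the rest of the note is supplementary.

**REMARK 2** Part 1 uses neither $q$ nor $\gamma$, and it applies even when the conclusion $d_i\to0$ of [3, Lemma 2] is false. Take $f(x)=x^2$ on $\mathbb R$ and $x_i=2^{-a_i}$, where $\{a_i\}$ is

$$0,1,0,1,2,1,0,1,2,3,2,1,0,\dots$$

Put $d_i=x_{i+1}-x_i$, $\tau_i=|d_i|$, $\gamma=2$, $D_i=\{\pm1\}$, $\varphi_i=5x_i^2$ and $\phi(t)=\Phi(t)=t^2$. Since $x_i/2\le|d_i|\le x_i$, **A4** holds on every infinite set. Also

$$f(x_{i+1})\le4x_i^2\le\varphi_i-d_i^2,\qquad |d_{i+1}|\le x_{i+1}\le2|d_i|,$$

so this is a run of Table 1 in which every iteration succeeds. Any $j>i$ with $x_j\le x_i/2$ serves as $s(i)$, so part 1 applies. Yet $x_i=1$ and $|d_i|=1/2$ infinitely often. Thus **A5**(c) cannot be omitted from part 2.

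We next recover the rate in [3, Theorem 4]. We state explicitly the continuity of the Hessian, which justifies the uniform Taylor remainder used there. Estimate (4) below is the classical one of Dennis and Moré [1]. If $f$ is expanded about the trial point, this one estimate gives both acceptance and the rate, so their characterization theorem need not be invoked.

**THEOREM 3 (SUPERLINEAR RATE)** *Let $f\in C^2$, let **A1** and **A5** hold, and let $\phi(t)=o(t^2)$ as $t\downarrow0$. Suppose that for all large $i$ the eigenvalues of $H_i=\nabla^2f(x_i)$ are at least $\lambda>0$ and $B_id_i=-g_i$, where the matrices $B_i$ satisfy $\|(H_i-B_i)d_i\|=o(\|d_i\|)$. Then $x_{i+1}=x_i+d_i$ for all large $i$, and $\{x_i\}$ converges Q-superlinearly to a stationary point.*

**Proof:** All inequalities are for large $i$. By Theorem 1, $d_i\to0$. Put $z_i=x_i+d_i$. The Hessian is uniformly continuous on bounded sets, so

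$$\nabla f(z_i)=g_i+H_id_i+o(\|d_i\|)=o(\|d_i\|), \tag{4}$$

and its eigenvalues on the segment $[x_i,z_i]$ are at least $\lambda/2$. Expanding about $z_i$,

$$\varphi_i\ge f(x_i)\ge f(z_i)-\nabla f(z_i)^Td_i+\tfrac\lambda4\|d_i\|^2\ge f(z_i)+\phi(\|d_i\|).$$

Hence $x_{i+1}=z_i$.

Next, $\|g_i\|\ge\|H_id_i\|-o(\|d_i\|)\ge\frac\lambda2\|d_i\|$. Applied at $i+1$ and combined with (4), this gives $\|d_{i+1}\|=o(\|d_i\|)$. So $\{x_i\}$ has a limit $\bar x$, which is stationary by (4), and

$$\|x_{i+1}-\bar x\|\le\sum_{l>i}\|d_l\|\le2\|d_{i+1}\|=o(\|d_i\|).$$

Since $\|x_i-\bar x\|\ge\|d_i\|-\|x_{i+1}-\bar x\|\ge\frac12\|d_i\|$, the rate follows. ■

### 2.1 MultiLine Search and the angle condition

The angle condition of [3], which is **A3** applied to some member of $D_i$, reads as follows.

**A6** (on an index set $K$)**:** There is $\alpha>0$ such that, for each $i\in K$, some $u_i\in D_i$ satisfies $g_i^Tu_i\le-\alpha\|g_i\|$.

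Theorem 1 does not need this condition. It can, however, replace **A4** when infinitely many iterations are blocked, by the standard direct search estimate [7, Section 3].

**COROLLARY 4** *Let $f$ be strictly differentiable and let **A1**, **A2** and **A5** hold. If **A6** holds on an infinite set $K$ of blocked iterations, then $g_i\to0$ along $K$.*

**Proof:** By Theorem 1, $t_i=\|d_i\|\to0$. For $i\in K$, the failure of (1) and **A5**(a) give

$$-\phi(t_i)<f(x_i+t_iu_i)-f(x_i)=t_i\nabla f(y_i)^Tu_i$$

for some $y_i$ with $\|y_i-x_i\|\le t_i$. Hence $\alpha\|g_i\|\le\phi(t_i)/t_i+\|\nabla f(y_i)-g_i\|$. The right side tends to zero because $\nabla f$ is uniformly continuous on bounded sets. ■

**REMARK 5** In general **A6** cannot replace **A4**. Take $f(x)=x^2$, $x_i=1+2^{-i}$, $d_i=-2^{-i-1}$, $\tau_i=|d_i|$, $D_i=\{\pm1\}$, $\varphi_i=f(x_i)$ and $\phi(t)=\Phi(t)=t^2$. Then $f(x_i)-f(x_{i+1})\ge2|d_i|\ge d_i^2$. So every iteration succeeds, and all the assumptions except **A4** hold with $s(i)=i+1$. The limit $1$ is not stationary.

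## 3. Implementation remarks

**REMARK 6** The contraction after a blocked iteration must apply to the step actually tried. The text of [3, Section 2.1] requires this, and both lemmas of [3] use it. The pseudocode in [3, Table 2] must be read with that requirement, because its safeguards alone let a newly generated direction undo the contraction.

For example, take $f(x)=x^2$, $x=1$ and $\varphi=12$, and always generate $d=-5$ with $D=\{-1\}$. The safeguards admit this step each time, and its value $16$ is rejected each time. The iterate stays at $1$ although no assumption is violated.

**REMARK 7** In [3, Remark 11] the reference value starts above $f(x_1)$ and stays constant, except that it is reset to the new function value after every $q$-th success. The test uses $\phi(t)=t\min(10^{-4},t^2)$. For this rule the conclusions of Theorem 1 hold without assuming **A5**.

Indeed, **A5**(a) follows from (1) by induction. If $J$ is infinite, let $J'$ be the set of successes that cause a reset, and for $i\in J'$ let $s(i)$ be the next element of $J'$. Then

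$$\varphi_{s(i)}=f(x_{i+1})\le\varphi_i-\phi(\|d_i\|),$$

and $q-1$ successes lie between $i$ and $s(i)$. The proof of Theorem 1 applies with $\Phi=\phi$, taking the infimum and the minimizers over $J'$.
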